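# A Low-Degree Barrier for Coupled Tucker Image Fusion with Inter-Image Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled Tucker models allow a hyperspectral and a multispectral image to be fused when the scene changes between acquisitions. Their recovery guarantees concern either an algebraic algorithm or the global minimizer of a nonconvex cost. We ask whether efficient algorithms can reach all the ranks at which that minimizer is correct. We consider noiseless square images, with the spectral ranks of the scene and of the change equal to the number $L$ of multispectral bands. We exhibit an explicit region of spatial ranks in which a generic scene is identifiable, but low-degree polynomials fail under a suitable absolutely continuous distribution. For $M\times M$ images, no polynomial of degree $cM/\log M$ separates the observations from data that admit no solution. On part of the region, this holds up to degree $cM^2/\log^2M$. The region is nonempty for every $L\ge5$ and every decimation factor from $2$ to $L-2$. The proof determines the exact low-degree threshold for a zero block of linear size quietly planted in $L$ Gaussian matrices. We also give an algebraic algorithm for a nearby range of ranks.

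## I. Introduction

An imaging spectrometer must divide a limited amount of light between pixels and bands. Hyperspectral super-resolution works around this limit by combining a hyperspectral image (HSI) and a multispectral image (MSI) into one high-resolution image (HRI). Exact recovery of the HRI has been established for canonical polyadic [2], Tucker [3] and block term [4] models.

Borsoi et al. [1] allowed the scene to change between the acquisitions, by adding a variability tensor of low multilinear rank. Let the MSI and the HSI have $M\times M$ and $N\times N$ pixels, and let $a$ and $b$ be the spatial ranks of the HRI and of the variability. The algebraic algorithm of [1], CT-STAR, requires $a+b\le N$. The global minimizer of the cost used by its second algorithm, CB-STAR, is correct when $a=b\le M/2$ and further rank conditions hold. This guarantee applies to every absolutely continuous distribution of the parameters.

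Later work treated variability in LL1 [5] and canonical polyadic [6] models. Block term decompositions can also be computed algebraically when the factors have full column rank in two modes [7], which for the spatial modes means $a+b\le M$. These results are sufficient conditions. They leave open whether an identifiable HRI can always be computed efficiently.

In this paper, we prove a lower bound against low-degree polynomials that points to a negative answer. Let both spectral ranks equal the number $L$ of MSI bands, let $N<a,b<M$, and put

$$\delta=M+N-a-b,\qquad p=\frac{b-L\delta}{b-N},\qquad q=\frac{a-L\delta}{a-N}.\tag{1}$$

Recovery is impossible when $\delta<0$. For noiseless data and the dimension conditions (3) below, we show the following.

- If $L\delta\ge\min\{a,b\}$, linear algebra recovers a generic HRI (Theorem 1).
- If $M-\max\{a,b\}\le L\delta<N$, a generic HRI is identifiable for $L>p+q$, and is not for $L<p+q$ (Theorem 2).
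- If, in this last range, $p+q<L<pq$, there is an absolutely continuous distribution on which polynomials of degree $cM/\log M$ fail (Theorem 4, the main result). They cannot separate the data from infeasible data. Under a mild bound on their output, they cannot estimate the spatial subspace of the HRI either.

We know of no earlier low-degree lower bound for this fusion model. The bound of [11] for tensor decomposition concerns a growing number of rank-one terms, whereas we have two terms and a fixed number of slices.

Several ideas come from elsewhere. The low-degree method was developed in [8], [9], and our threshold $L=pq$ is an analogue of the Kesten–Stigum threshold studied in [8]. The use of a quiet planting, and its analysis through Gaussian covariance models, follow [10]. The signals there have constant rank, while ours has rank proportional to the dimension. Hidden subspaces on which several forms vanish also underlie the oil and vinegar signature scheme over finite fields [12].

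## II. Background

### A. Notation and definitions

We identify a tensor with frontal slices $Y_1,\dots,Y_L$ with the $\mathbb R^L$-valued bilinear form $Y(x,y)=(x^\top Y_ky)_{k\le L}$. Primes mark objects attached to the second spatial mode. The *mirror* of a statement exchanges the two spatial modes. A *generic* property holds outside a set of measure zero. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Positive constants $c,C$ may depend on $L$ and on fixed ratios of dimensions, but not on the image size.

**Definition 1.** A *zero block* of $Y$ of size $r\times r'$ is a pair of subspaces $(R,R')$, of dimensions $r$ and $r'$, with $Y(R,R')=0$.

### B. Low-degree polynomials

**Definition 2.** The degree-$D$ *advantage* of a law $\mathbb P$ over a law $\mathbb Q$ is

$$\mathrm{Adv}_D(\mathbb P,\mathbb Q)=\sup_{\deg f\le D}\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}}.$$

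A polynomial *separates* the two laws if the difference of its means is asymptotically much larger than its standard deviations. A bounded advantage rules this out. Such a bound is commonly read as evidence that testing takes time exponential in $D$, up to logarithmic factors [9]. That reading is a heuristic with known exceptions [17], and our theorems concern polynomials only.

## III. The model and its indeterminacies

### A. The imaging model

Fix matrices $P_1,P_2\in\mathbb R^{N\times M}$ and $P_3\in\mathbb R^{L\times L_h}$ of full row rank. The noiseless model of [1] is

$$\mathcal Y_h=\mathcal Z_h\times_1P_1\times_2P_2,\qquad \mathcal Y_m=(\mathcal Z_h+\boldsymbol\Psi)\times_3P_3.\tag{2}$$

The HRI $\mathcal Z_h$ has multilinear rank $(a,a,L)$, and $\boldsymbol\Psi$ has multilinear rank $(b,b,L)$. A *solution* is any pair of tensors with at most these ranks that satisfies (2). These are the global minimizers of the CB-STAR cost. The HRI is *identifiable* if all solutions share it. As in the recovery theorems of [1], nonnegativity is not imposed.

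Generically $\mathcal Z_h=Z\times_3V$, where $Z=\mathcal Z_h\times_3P_3$ and $P_3V=I$. Put $\Psi=\boldsymbol\Psi\times_3P_3$. The rank constraints give subspaces $A,A'$ of dimension $M-a$ and $B,B'$ of dimension $M-b$ such that

$$Z(A,\cdot)=0,\quad Z(\cdot,A')=0,\quad \Psi(B,\cdot)=0,\quad\Psi(\cdot,B')=0.$$

Let $\Theta$ be the set of all such $\theta=(A,A',B,B',Z,\Psi)$. It is a vector bundle over a product of Grassmannians, and hence is irreducible.

Let $T,T'$ be the row spaces of $P_1,P_2$. The tensors $\mathcal Y_m$ and $\mathcal Y_h\times_3P_3$ represent the *data*

$$Y=Z+\Psi,\qquad H=Z|_{T\times T'}.$$

Both $(B,A')$ and $(A,B')$ are zero blocks of $Y$. If the $L$ components of $H$ are linearly independent, then $\mathcal Y_h$ determines $V$, and every solution uses this same $V$. It then suffices to recover $Z$ from $(Y,H)$.

### B. What the data determine

Suppose that $\delta<0$. Then $T+A+B$ and $A'+B'$ are proper subspaces, so some nonzero form has them in its left and right kernels. Adding this form to $Z$ and subtracting it from $\Psi$ preserves the data, and recovery is impossible. From now on we assume

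$$N<a,b<M,\qquad M\le a+b\le\min\{M+N,\ LN\},\qquad L\le N^2.\tag{3}$$

Define from the data

$$\mathcal K=\{(t,x)\in T\times\mathbb R^M:\ H(t,\cdot)=Y(x,\cdot)\text{ on }T'\}.$$

Let $S_B$ and $S_A$ be the images of $\mathcal K$ under $(t,x)\mapsto x$ and $(t,x)\mapsto t-x$. Let $\mathcal K',S_B',S_A'$ be their mirrors. Finally, put

$$W_B=\{x:Y(x,S_A')=0\},\qquad W_A=\{x:Y(x,S_B')=0\},$$

with mirrors $W_B',W_A'$.

**Lemma 1.** On a nonempty Zariski-open set $\Theta^\circ\subset\Theta$, the following statements and their mirrors hold.

1. $A\cap B=T\cap A=T\cap B=0$ and $T+A+B=\mathbb R^M$. Hence $T_0=T\cap(A\oplus B)$ has dimension $\delta$.
2. $\mathcal K=\{(\alpha+\beta,\beta):\alpha\in A,\ \beta\in B,\ \alpha+\beta\in T\}$. Hence $\mathcal K,S_A,S_B$ have dimension $\delta$.
3. $W_B$ has codimension $\min\{b,L\delta\}$. If $M-a\le L\delta$, then $W_B\cap A=0$. If $L(M-a)\ge b$, then $B=\{x:Y(x,A')=0\}$. The same holds with $(A,a)$ and $(B,b)$ exchanged.
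4. The components of $H$ are linearly independent, and the left kernels of $Z$ and $\Psi$ are exactly $A$ and $B$.

*Proof.* Each item follows if certain matrices have maximal rank. By irreducibility, it suffices to show that each such rank is attained. Item 1 holds for subspaces in general position, by (3). Fix such subspaces.

A pair $(t,x)$ lies in $\mathcal K$ exactly when $Z(x-t,\cdot)+\Psi(x,\cdot)$ vanishes on $T'$. Consider the map

$$(\mathbb R^M/A)\oplus(\mathbb R^M/B)\to\mathrm{Hom}(T',\mathbb R^L),\qquad (x_1,x_2)\mapsto Z(x_1,\cdot)+\Psi(x_2,\cdot).$$

Since $T'\cap A'=T'\cap B'=0$, it can be any linear map. As $a+b\le LN$, it is generically injective, which gives item 2.

Since $S_A'\subset A'$, the space $W_B/B$ is the kernel of $x\mapsto\Psi(x,\cdot)|_{S_A'}$. Since $S_A'\cap B'=0$, this can be any map from $\mathbb R^M/B$ to a space of dimension $L\delta$. Moreover, $A$ embeds in $\mathbb R^M/B$. This proves the first two claims of item 3. Replacing $S_A'$ by $A'$ proves the third.

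For item 4, $H$ can be any form on $T\times T'$, and $L\le N^2$. Generic square core slices are invertible. ∎

**Lemma 2.** Let $A,B,A',B'$ satisfy item 1 and its mirror. Let $(Y,H)$ satisfy $Y(B,A')=0$ and $Y(A,B')=0$. Suppose that $H(\alpha+\beta,\cdot)=Y(\beta,\cdot)$ on $T'$ for all $\alpha+\beta\in T_0$, and that the mirror holds. Then exactly one $\theta$ with these subspaces has data $(Y,H)$.

*Proof.* Write $T=T_0\oplus T_1$, so that $\mathbb R^M=A\oplus B\oplus T_1$, and do the same in the second mode. The form $Z$ must vanish on $A$ and on $A'$. It must equal $Y$ on $B\times(B'\oplus T_1')$ and on $(B\oplus T_1)\times B'$, and equal $H$ on $T_1\times T_1'$. These prescriptions define $Z$ uniquely.

The zero blocks ensure that $Y-Z$ vanishes on $B$ and on $B'$. The conditions on $H$ give $Z=H$ on $T_0\times T'$ and on $T\times T_0'$. ∎

**Lemma 3.** Let $(Y,H)$ be any data with $\dim\mathcal K=\dim\mathcal K'=\delta$. Every $\hat\theta\in\Theta$ with these data satisfies $S_A\subset\hat A\subset W_A$ and $S_B\subset\hat B\subset W_B$, and the mirrors.

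*Proof.* The space $\{(t,x)\in T\times\hat B:t-x\in\hat A\}$ lies in $\mathcal K$ and has dimension at least $N+(M-b)-a=\delta$. It therefore equals $\mathcal K$, which gives the lower inclusions. The upper ones follow from $Y(\hat B,\hat A')=0$ and $Y(\hat A,\hat B')=0$. ∎

## IV. An algebraic algorithm

When $\delta$ is large enough, the inclusions of Lemma 3 determine all four subspaces.

> **Algorithm 1.**
>
> 1. Compute $H$ and $V$ from $\mathcal Y_h$.
> 2. Compute the null spaces $\mathcal K,\mathcal K'$, and from them $W_A,W_A',W_B,W_B'$.
> 3. If $a\le b$, set $A=W_A$, $A'=W_A'$, $B=\{x:Y(x,A')=0\}$ and $B'=\{y:Y(A,y)=0\}$. Otherwise exchange the letters $A$ and $B$ in this step.
> 4. Assemble $Z$ as in Lemma 2 and return $Z\times_3V$.

**Theorem 1.** Assume (3) and $L\delta\ge\min\{a,b\}$. Generically, the HRI is identifiable and Algorithm 1 returns it.

*Proof.* Suppose that $a\le b$; the other case is symmetric. Item 3 of Lemma 1 gives $W_A=A$ and $W_A'=A'$. Moreover,

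$$L(M-a)=L(b-N)+L\delta\ge b-N+a\ge b,$$

so step 3 also finds $B$ and $B'$. Any $\hat\theta$ with the same data has $\hat A=A$ and $\hat A'=A'$ by Lemma 3. Its zero blocks then force $\hat B=B$ and $\hat B'=B'$. Lemma 2 completes the proof. ∎

The rank condition reads $a+b+\min\{a,b\}/L\le M+N$. Within (3), linear algebra therefore comes within $M/L$ of the necessary condition $a+b\le M+N$. The rest of the paper concerns the remaining strip.

## V. Exact recovery beyond the algebraic range

In this section we assume (3) and

$$M-\max\{a,b\}\le L\delta<N.\tag{4}$$

Put

$$m=M-(L+1)\delta,\quad r=a-N,\quad r'=b-N,\quad u=m-r,\quad u'=m-r'.$$

Then $u=b-L\delta$ and $u'=a-L\delta$, so $p=u/r'>1$ and $q=u'/r>1$.

### A. Reduction to one zero block

For $\theta\in\Theta^\circ$, write $W=W_B$ and $W'=W_A'$, and define

$$\pi(\theta)=(A,B',\mathcal K,\mathcal K',W,W').$$

This is a rational map. Shrink $\Theta^\circ$ so that its differential has constant rank. By the constant rank theorem and Fubini's theorem, a measurable subset of $\Theta^\circ$ is null exactly when it is null in the fiber through almost every $\theta$.

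Fix a value $\pi$. It determines $S_A,S_B,S_A',S_B'$, and the $m$-dimensional spaces $W_0=W\cap S_B^\perp$ and $W_0'=W'\cap (S_A')^\perp$. Identify these two spaces with $\mathbb R^m$ through orthonormal bases. Let $\mathcal D_\pi$ be the linear space of pairs $(Y,H)$ that satisfy

$$Y(A,B')=0,\qquad Y(S_B,W')=0,\qquad Y(W,S_A')=0,\tag{5}$$

together with $H(t,\cdot)=Y(x,\cdot)$ on $T'$ for $(t,x)\in\mathcal K$, and the mirror of this last condition.

**Lemma 4.** The map $(Y,H)\mapsto G=Y|_{W_0\times W_0'}$ from $\mathcal D_\pi$ to $\mathbb R^{m\times m\times L}$ is onto. The fiber of $\Theta^\circ$ over $\pi$ is diffeomorphic to a dense Zariski-open subset of the vector bundle

$$\mathcal F_\pi=\{(R,R',Y,H):\ (Y,H)\in\mathcal D_\pi,\ (R,R')\text{ is an }r\times r'\text{ zero block of }G\}.$$

The correspondence is $B=S_B\oplus R$ and $A'=S_A'\oplus R'$.

*Proof.* Given $G$, the last two equations of (5) define $Y$ on $W\times W'$. By (4) and Lemma 1, either $W\cap A=0$ or $W'\cap B'=0$. Hence $(W\otimes W')\cap(A\otimes B')=0$, and $Y$ has an extension that vanishes on $A\times B'$.

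The form $H$ is then prescribed on $T_0\times T'$ and on $T\times T_0'$. These prescriptions agree on $T_0\times T_0'$, because (5) gives

$$Y(\beta,\alpha'+\beta')=Y(\beta,\beta')=Y(\alpha+\beta,\beta')$$

for $\alpha\in S_A$, $\beta\in S_B$, $\alpha'\in S_A'$, $\beta'\in S_B'$. This proves surjectivity.

Each $\theta$ in the fiber gives a point of $\mathcal F_\pi$. Conversely, each point of $\mathcal F_\pi$ gives subspaces $B,A'$ with $Y(B,A')=0$. If the four subspaces satisfy item 1 of Lemma 1 and its mirror, then Lemma 2 yields a unique $\theta$, which depends rationally on the point. If also $\theta\in\Theta^\circ$, then $\pi(\theta)=\pi$ by comparing dimensions. Both conditions are Zariski-open, and they hold somewhere because the fiber is nonempty. ∎

### B. Exact recovery

The next lemma uses dimension counts of the kind used for quiver representations in [13].

**Lemma 5.** Suppose that $L>p+q$, that is, $Lrr'>ru+r'u'$.

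a) A generic $G$ has no $r\times r'$ zero block.

b) A generic $G$ with a prescribed $r\times r'$ zero block $(R,R')$ has no other one.

*Proof.* Consider a semialgebraic family of linear subspaces whose codimension exceeds the dimension of the family. Their union is a null set. Part a) follows, since the blocks form a family of dimension $ru+r'u'$ and each imposes $Lrr'$ conditions.

For b), let $(\hat R,\hat R')$ be another zero block. Put $i=r-\dim(R\cap\hat R)$ and $j=r'-\dim(R'\cap\hat R')$, so that $(i,j)\ne(0,0)$. Then $G$ has the three zero blocks

$$(R\cap\hat R,\ R'+\hat R'),\qquad(R+\hat R,\ R'\cap\hat R'),\qquad(\hat R,\hat R').$$

For each of them, compare the number of conditions not implied by $G(R,R')=0$ with the dimension of the family. The type $(i,j)$ occurs only on a null set unless

$$L(r-i)j\le i(r-i)+j(u'-j),\tag{6}$$

$$Li(r'-j)\le i(u-i)+j(r'-j),\tag{7}$$

$$L\big(rr'-(r-i)(r'-j)\big)\le ru+r'u'-(r-i)(u-i)-(r'-j)(u'-j).\tag{8}$$

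Put $e=i^2+j^2-Lij$. Inequalities (6) and (7) read $jr(L-q)+e\le ir$ and $ir'(L-p)+e\le jr'$. Both $L-q$ and $L-p$ exceed $1$, so $e\ge0$ would force $i=j=0$. Hence $e<0$, which means that $i,j>0$ and $L>i/j+j/i$.

Now (6) gives $u'-j\ge(r-i)(L-i/j)$, and (7) gives $u-i\ge(r'-j)(L-j/i)$. Therefore

$$(r-i)(u-i)+(r'-j)(u'-j)\ge L(r-i)(r'-j).$$

With (8), this gives $Lrr'\le ru+r'u'$, a contradiction. ∎

**Theorem 2.** Assume (3) and (4). The HRI is generically identifiable if $L>p+q$, and generically not identifiable if $L<p+q$.

*Proof.* Let $L>p+q$, and let $\hat\theta$ have the same data as $\theta\in\Theta^\circ$. By Lemma 3, $(\hat B\cap W_0,\hat A'\cap W_0')$ is an $r\times r'$ zero block of $G$. Lemmas 4 and 5 give $(\hat B,\hat A')=(B,A')$ almost everywhere in each fiber, and so for generic $\theta$. The mirror argument gives $(\hat A,\hat B')=(A,B')$. Lemma 2 then gives $\hat Z=Z$.

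If $L<p+q$, then $\dim\mathcal F_\pi>\dim\mathcal D_\pi$. Almost every $\theta$ therefore lies on a curve in $\Theta^\circ$ along which the data are constant. By item 4 of Lemma 1, $Z$ and $Y$ determine $\theta$, so $Z$ varies along this curve. ∎

## VI. Computational complexity

### A. A quietly planted zero block

Setting a block of a Gaussian matrix to zero lowers the energy of its rows and columns, which reveals the block. We compensate for this as follows. Draw independent uniform subspaces $R,R'\subset\mathbb R^m$ of dimensions $r,r'$. Let

$$F=\sqrt{u/r}\,\Pi_R-\sqrt{r/u}\,(I-\Pi_R),$$

where $\Pi_R$ is the orthogonal projector onto $R$. Define $F'$ likewise, and put

$$\lambda^2=\frac{rr'}{uu'}=\frac1{pq}.$$

Under $\mathbb P_0$, the slices $G_1,\dots,G_L$ are conditionally independent centered Gaussian matrices with covariance $I-\lambda F\otimes F'$. In adapted bases, their entries have these variances:

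| | $R'$ | $(R')^\perp$ |
|---|---|---|
| $R$ | $0$ | $1+r'/u'$ |
| $R^\perp$ | $1+r/u$ | $1-\lambda^2$ |

Thus, for $\lambda<1$, the tensor $G$ has a conditional density on the space $\{G(R,R')=0\}$. Under $\mathbb Q_0$, its entries are independent standard Gaussians.

**Theorem 3.** Fix $L$ and the ratios $r/m,r'/m\in(0,1)$, with $\lambda<1$. Let $m\to\infty$.

a) If $L\lambda^2<1$ and $D\le cm/\log m$, then $\mathrm{Adv}_D(\mathbb P_0,\mathbb Q_0)\le C$. Moreover, every matrix-valued polynomial $f(G)$ of degree at most $D$ satisfies

$$|\mathbb E_{\mathbb P_0}\langle f,F'\rangle|\le C\,(\mathbb E_{\mathbb Q_0}\|f\|_F^2)^{1/2}.\tag{9}$$

If also $r,r'<m/2$, both bounds hold for $D\le cm^2/\log^2m$.

b) If $L\lambda^2\ge1$, then $\mathrm{Adv}_D(\mathbb P_0,\mathbb Q_0)\to\infty$ whenever $D\to\infty$.

*Proof.* **Hermite expansion.** For a symmetric $X\succeq-I$, let $h_d(X)$ be the vector of expectations of the orthonormal Hermite polynomials of degree $d$ under $\mathcal N(0,I+X)^{\otimes L}$. Their generating function shows that $h_d=0$ for odd $d$, and that $h_{2j}$ is a homogeneous polynomial of degree $j$ in $X$.

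For small $X,\tilde X$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(I-X\tilde X)^{-L/2}$. By Parseval's identity and homogeneity, for all $X,\tilde X$ the number

$$\gamma_j=\langle h_{2j}(X),h_{2j}(\tilde X)\rangle$$

is the coefficient of $z^j$ in $\det(I-zX\tilde X)^{-L/2}$.

Take $X=-\lambda F\otimes F'$ and an independent copy $\tilde X$. Put $\xi_k=\operatorname{tr}[(F\tilde F)^k]$ and $\xi_k'=\operatorname{tr}[(F'\tilde F')^k]$. These two sequences are independent, and

$$\sum_j\gamma_jz^j=\exp\Big(\frac L2\sum_{k\ge1}\frac{\lambda^{2k}\xi_k\xi_k'}{k}z^k\Big).\tag{10}$$

Let $n=\lfloor D/2\rfloor$. Expanding $f$ in Hermite polynomials and applying the Cauchy–Schwarz inequality gives

$$\mathrm{Adv}_D^2=\sum_{j\le n}\|\mathbb E\,h_{2j}(X)\|^2=\sum_{j\le n}\mathbb E\gamma_j.$$

In the same way, the square of the best constant in (9) is

$$\sum_{j\le n}\|\mathbb E[F'\otimes h_{2j}(X)]\|^2=\sum_{j\le n}\mathbb E[\xi_1'\gamma_j].$$

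We now use the trace estimates of Lemma 6, proved in the Appendix.

**Proof of a).** It suffices to bound $\mathbb E[\omega\sum_{j\le n}|\gamma_j|]$, where $\omega=1+|\xi_1'|\le1+m$. Equation (10) and the determinant formula give, respectively,

$$\sum_{j\le n}|\gamma_j|\le e^\Gamma,\qquad \sum_{j\le n}|\gamma_j|\le(Cm^2)^n,\qquad\text{where }\ \Gamma=\frac L2\sum_{k\le n}\frac{\lambda^{2k}|\xi_k\xi_k'|}k.\tag{11}$$

The second bound holds because $X\tilde X$ has $m^2$ eigenvalues, all bounded by a constant. We use the first bound on a likely event $\mathcal E$ and the second on its complement.

Split $\Gamma=\Gamma_1+\Gamma_2$ into the terms with $k\le k_0$ and $k>k_0$. Put $\zeta=(\xi_k/\sqrt{2k})_{k\le k_0}$, and define $\zeta'$ likewise. Then

$$\Gamma_1\le L\lambda^2(|\zeta|^2+|\zeta'|^2)/2.$$

Choose $s>1$ with $sL\lambda^2<1$, and put $\tau=2s/(s-1)$. The event $\mathcal E$ will require $|\zeta|,|\zeta'|\le\eta m$. By Lemma 6a, this requirement fails with probability at most $Ce^{-cm^2}$. For small $\eta$, Lemma 6b gives $\mathbb E[e^{s\Gamma_1};\mathcal E]\le C$. The moments of $\omega$ are bounded. By Hölder's inequality, the contribution of $\mathcal E$ is therefore bounded once we show

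$$\mathbb E[e^{\tau\Gamma_2};\mathcal E]\le C.\tag{12}$$

*General ratios.* Apply Lemma 6c to both sequences, with $\lambda e^{2\varepsilon}<1$. Let $\mathcal E$ also require $J=J'=0$. On $\mathcal E$,

$$\Gamma_2\le\frac L4\sum_{k>k_0}\lambda^{2k}\big(\bar\xi_k^2+(\bar\xi_k')^2\big).$$

The right side has sub-exponential norm at most $C\sum_{k>k_0}(\lambda e^{2\varepsilon})^{2k}$. For a large constant $k_0$, this is less than $1/\tau$, and (12) follows. We choose $\eta$ after $k_0$. The complement of $\mathcal E$ contributes at most $(1+m)(Cm^2)^nCe^{-cm}$. This is bounded when $n$ is at most a small multiple of $m/\log m$.

*The case $r,r'<m/2$.* Now $\rho=r/u$ and $\rho'=r'/u'$ are less than $1$, and $\lambda^2=\rho\rho'$. Choose $\varepsilon$ with $\max\{\rho,\rho'\}e^{2\varepsilon}<1$. We have

$$2\lambda^{2k}|\xi_k\xi_k'|\le(\rho^k\xi_k)^2+((\rho')^k\xi_k')^2,\qquad(\rho^k\xi_k)^2\le2\rho^{2k}\bar\xi_k^2+8J^2.$$

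For $n\le m^2$, it follows that

$$\Gamma_2\le\frac L2\sum_{k>k_0}\big(\rho^{2k}\bar\xi_k^2+(\rho')^{2k}(\bar\xi_k')^2\big)+6L\big(J^2+(J')^2\big)\log m.$$

As before, the first term has a bounded exponential moment of order $2\tau$ for large $k_0$.

This time, let $\mathcal E$ require $J,J'\le\eta m/\log m$. On $\mathcal E$, the second term is at most $6L\eta m(J+J')$. By the tail bound of Lemma 6c, this too has a bounded exponential moment of order $2\tau$ for small $\eta$. The Cauchy–Schwarz inequality gives (12).

The complement of $\mathcal E$ now has probability at most $Ce^{-cm^2/\log m}$. By (11), its contribution is bounded when $n$ is at most a small multiple of $m^2/\log^2m$.

**Proof of b).** By (10), $\gamma_j$ is a polynomial in the traces with nonnegative coefficients. By Lemma 6a, all their limiting joint moments are nonnegative. Keeping only the terms with $k=1$ gives

$$\lim_{m\to\infty}\mathbb E\gamma_{2i}\ge(L\lambda^2)^{2i}\binom{2i}{i}4^{-i}.$$

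These lower bounds have a divergent sum when $L\lambda^2\ge1$, and every $\mathbb E\gamma_j$ is nonnegative. ∎

### B. The lower bound for image fusion

**Theorem 4.** Fix $L$ and the ratios $M:N:a:b$. Suppose that $N<a,b<M$ and, with the notation (1),

$$M-\max\{a,b\}\le L\delta<N,\qquad p+q<L<pq.\tag{13}$$

Put $D=cM^2/\log^2M$ if $|a-b|<N-L\delta$, and $D=cM/\log M$ otherwise. For all large $M$ and all $P_1,P_2,P_3$ of full row rank, there are laws $\mathbb P$ and $\mathbb Q$ of $(\mathcal Y_h,\mathcal Y_m)$ with the following properties.

a) Under $\mathbb P$, the images follow the noiseless model (2) with ranks $(a,a,L)$ and $(b,b,L)$. The cores and factor matrices have a joint density, and the HRI is almost surely identifiable.

b) Under $\mathbb Q$, there is almost surely no solution.

c) $\mathrm{Adv}_D(\mathbb P,\mathbb Q)\le C$.

d) Let $\Pi$ be the orthogonal projector onto the mode-2 subspace of the HRI. Every matrix $\hat\Pi$ whose entries are polynomials of degree at most $D$ in the two images satisfies

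$$\mathbb E_{\mathbb P}\|\hat\Pi-\Pi\|_F^2\ \ge\ \frac{(b-N)(a-L\delta)}{M-(L+1)\delta}-C\,(\mathbb E_{\mathbb Q}\|\hat\Pi\|_F^2)^{1/2}.\tag{14}$$

*Proof.* We first check (3). Conditions (13) give $0<\delta<N$ and $(p-1)(q-1)>1$. Hence

$$a+b=2N+(N-L\delta)\frac{p+q-2}{(p-1)(q-1)}<LN.$$

Also $L\le N^2$ for large $M$.

**Construction.** Draw $\theta_0$ from a compactly supported density on $\Theta^\circ$, and keep only $\pi=\pi(\theta_0)$. Independently, draw the two spectral factor matrices from a density with compact support among the matrices whose products with $P_3$ are invertible. The first one determines $V$.

Draw $G$ independently, from $\mathbb P_0$ to define $\mathbb P$ and from $\mathbb Q_0$ to define $\mathbb Q$. Let $(Y,H)\in\mathcal D_\pi$ be the least-norm preimage of $G$ under the map of Lemma 4, plus a standard Gaussian element of the kernel of that map. Output $\mathcal Y_m=Y$ and $\mathcal Y_h=H\times_3V$.

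**Proof of a).** Given $\pi$, the point $(R,R',Y,H)$ has a density on $\mathcal F_\pi$. By Lemma 4, it almost surely defines a parameter $\theta$ in the fiber over $\pi$. A null subset of $\Theta$ is null in almost every fiber, so $\theta$ has a density on $\Theta$.

Choose Gaussian bases of $A^\perp,(A')^\perp,B^\perp,(B')^\perp$ as spatial factors. The cores are then determined. This is a smooth change of coordinates, so the cores and factors have a joint density. Identifiability follows from Theorem 2.

**Proof of b).** Given $\pi$, the data have a density on $\mathcal D_\pi$. The spaces $\mathcal K,\mathcal K'$ computed from the data contain those stored in $\pi$. Equality holds for the data of $\theta_0$, and therefore holds almost surely. The same argument then applies to $W$ and $W'$. By Lemma 3, any solution would give an $r\times r'$ zero block of $G$. Lemma 5a excludes this almost surely.

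**Proof of c).** Given the auxiliary randomness, the images are affine functions of $G$. Averaging a polynomial of the images over this randomness gives a polynomial in $G$ of no larger degree. Its mean under the planted law is unchanged, and its second moment under the null law does not increase.

Theorem 3a applies because $L\lambda^2=L/(pq)<1$. Its additional condition $r,r'<m/2$ is equivalent to $|a-b|<N-L\delta$.

**Proof of d).** Let the columns of $O$ be the chosen basis of $W_0'$, and put $f=I-O^\top\hat\Pi O$. Since $I-\Pi$ projects onto $A'=S_A'\oplus R'$,

$$I-O^\top\Pi O=\Pi_{R'}=\frac{r'}mI+\frac{\sqrt{r'u'}}mF'.$$

Using $\operatorname{tr}F'=0$ and $\|F'\|_F^2=m$, we obtain

$$\|\hat\Pi-\Pi\|_F^2\ge\|f-\Pi_{R'}\|_F^2\ge\frac{r'u'}m+\frac{2\sqrt{r'u'}}m\langle O^\top\hat\Pi O,F'\rangle.$$

Average $O^\top\hat\Pi O$ over the auxiliary randomness and apply (9). ∎

By a) and b), any algorithm that recovers generic HRIs exactly gives an almost surely correct test between $\mathbb P$ and $\mathbb Q$: one checks whether its output yields a solution. By c), no polynomial of degree $D$ separates these laws. When $|a-b|<N-L\delta$, this degree equals the number of MSI entries up to a factor of order $\log^2M$.

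The first term in (14) is proportional to $M$. The second is negligible if $\mathbb E_{\mathbb Q}\|\hat\Pi\|_F^2=o(M^2)$. This is a mild restriction, since a projector has squared norm at most $M$. Estimators that obey it have a relative error bounded away from zero.

The law $\mathbb P$ is designed to be difficult, and we claim nothing about independent Gaussian cores and factors. However, [1, Theorem 3] covers every absolutely continuous distribution. An algorithm with a guarantee of that form in the region (13) would have to succeed on $\mathbb P$.

## VII. Examples

### A. A ten-band sensor

One experiment in [1] has $80\times80$ pixels, decimation factor two and ten MSI bands. Keep these proportions by taking $M=80s$, $N=40s$ and $L=10$, and let $a=72s$.

| $b/s$ | Conclusion |
|---|---|
| 41, 42, 43 | Algorithm 1 recovers a generic HRI. |
| 45, 46 | A generic HRI is identifiable. |
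| 47 | A generic HRI is identifiable, and Theorem 4 holds with $D=cM^2/\log^2M$. |
| 49 to 79 | Recovery is impossible. |

For $b=47s$, we have $\delta=s$, $p=37/7$ and $q=31/16$. Thus $p+q<7.3$ and $pq>10.2$. Also $|a-b|=25s<30s=N-L\delta$.

### B. Other decimation factors

The region (13) contains an open set of rank ratios whenever $L\ge5$ and $2\le M/N\le L-2$. To see this, normalize $N=1$ and put $x=L\delta$. Then

$$a=1+\frac{1-x}{q-1},\qquad b=1+\frac{1-x}{p-1},\qquad M=a+b-1+\frac xL.$$

Start at the point with $p<q$ and $p+q=pq=L$. There $M=1+(1-x)(L-2)+x/L$, which takes every value in $[2,L-2]$ for some $x\in(1/(L-2),1)$.

At this point $(p-1)(q-1)=1$ and $q-1>L-3$, so $p-1<2/(L-1)$. Consequently

$$(q-1)\Big(1-\frac1L\Big)>L-3>\frac{1-x}x,$$

which is equivalent to $M-b<L\delta$.

The curves $p+q=L$ and $pq=L$ cross transversally. A small change of $(p,q)$, with $x$ adjusted to keep $M$ fixed, therefore makes all the inequalities in (13) hold strictly.

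## VIII. Conclusions

We studied noiseless coupled Tucker fusion of square images whose spectral ranks equal the number of MSI bands. Under (3), linear algebra recovers a generic scene when $L\delta\ge\min\{a,b\}$, which is close to the limit $a+b\le M+N$. In the region (13), the scene remains identifiable, but low-degree polynomials fail under a suitable absolutely continuous distribution.

Both ends of the window $p+q<L<pq$ are exact in their own sense. The lower end is the identifiability threshold, and the upper end is the low-degree threshold of our planted block. It remains open whether other distributions give a larger hard region, and whether the barrier extends from polynomials to all efficient algorithms.

## Appendix: Trace estimates

**Lemma 6.** Fix $r/m\in(0,1)$, and put $\rho=\min\{r,u\}/\max\{r,u\}$. Let $\xi_k=\operatorname{tr}[(F\tilde F)^k]$. For large $m$, the following hold.

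a) For each fixed $k$, $\|\xi_k\|_{\psi_2}$ is bounded. The joint moments of the $\xi_k$ converge to those of independent $\mathcal N(\mu_k,2k)$ variables, where $\mu_k=1$ for even $k$ and $\mu_k=0$ for odd $k$.

b) Fix $k_0$ and $\sigma<1$, and let $\zeta=(\xi_k/\sqrt{2k})_{k\le k_0}$. For small $\eta>0$, we have $\mathbb E[e^{\sigma|\zeta|^2/2};|\zeta|\le\eta m]\le C$.

c) Fix $\varepsilon>0$. There are random variables $\bar\xi_k$ and a random integer $J\ge0$ such that, for all $k,j\ge1$,

$$|\xi_k-\bar\xi_k|\le2J\rho^{-k},\qquad\|\bar\xi_k\|_{\psi_2}\le Ce^{2k\varepsilon},\qquad\Pr(J\ge j)\le2e^{-cjm}.$$

Gaussian limits as in a) are known for Jacobi ensembles [15]. We derive all three parts from a Schwinger–Dyson equation, a standard tool for Haar matrices [14]. We also use concentration on $SO(m)$ [16, Ch. 5]: if $g$ is $\Lambda$-Lipschitz in the Frobenius norm and $U$ is Haar distributed, then

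$$\Pr(|g(U)-\mathbb Eg|\ge t)\le2e^{-cmt^2/\Lambda^2}.\tag{15}$$

*Proof.* By invariance, we may fix $F$ and write $\tilde F=UFU^\top$. Note that $\operatorname{tr}F=0$ and $F^2=I+\kappa F$ for a constant $\kappa$.

**Step 1: integration by parts.** Cyclicity of the trace and induction give

$$o_j:=\operatorname{tr}[(F\tilde F)^jF]=\operatorname{tr}[(\tilde FF)^j\tilde F]=\kappa(\xi_1+\dots+\xi_j).$$

Let $w_{j,l}=\operatorname{tr}[(\tilde FF)^j(F\tilde F)^l]$, so that $w_{j,0}=w_{0,j}=\xi_j$ and $w_{0,0}=m$. For $j,l\ge1$,

$$w_{j,l}=w_{j-1,l-1}+\kappa(o_{j+l-2}+o_{j+l-1}).$$

Thus $w_{j,l}-m\mathbf 1_{j=l}$ is a linear form in $\xi_1,\dots,\xi_{j+l}$. Its coefficients have absolute sum at most $C(j+l)^2$.

Let $\Omega$ range over the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. For any matrices $X_1,X_2$,

$$\sum_\Omega\operatorname{tr}(\Omega X_1\Omega X_2)=\operatorname{tr}(X_1^\top X_2)-\operatorname{tr}X_1\operatorname{tr}X_2,$$

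$$\sum_\Omega\operatorname{tr}(\Omega X_1)\operatorname{tr}(\Omega X_2)=\operatorname{tr}(X_1X_2^\top)-\operatorname{tr}(X_1X_2).$$

Let $\phi$ be a smooth function of finitely many $\xi_l$. The derivative of $\operatorname{tr}[\Omega(F\tilde F)^k]\,\phi$ along $\tilde F\mapsto e^{t\Omega}\tilde Fe^{-t\Omega}$ has mean zero. The derivative of $\xi_l$ is $l\operatorname{tr}[\Omega((\tilde FF)^l-(F\tilde F)^l)]$. Summing over $\Omega$ gives

$$\mathbb E[\xi_k\phi]=\mu_k\mathbb E\phi+2k\,\mathbb E\,\partial_k\phi+\frac1m\mathbb E\Big[\Delta_k\phi+\sum_l\Delta_{kl}\,\partial_l\phi\Big],\tag{16}$$

where $\partial_l=\partial/\partial\xi_l$ and

$$\Delta_k=\sum_{j=1}^ko_{j-1}o_{k-j}+\sum_{j=1}^{k-1}(w_{j,k-j}-\xi_j\xi_{k-j})-m\mu_k-(k-1)\xi_k,$$

$$\Delta_{kl}=2l\,(w_{l,k}-m\mathbf 1_{k=l}-\xi_{k+l}).$$

Give $\xi_l$ the weight $l$. Each monomial of $\Delta_k$ has one or two factors and weight at most $k$, and the coefficients have absolute sum at most $Ck^3$. The form $\Delta_{kl}$ is linear, has weight at most $k+l$, and has absolute coefficient sum at most $Cl(k+l)^2$.

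**Step 2: moments and part a).** Fix $n\le m^{1/5}$. Among the monomials $\chi$ of weight at most $n$, let $K$ be the maximum of $|\mathbb E\chi|/(4n)^{d(\chi)}$, where $d(\chi)$ counts the factors. The empty monomial gives $K\ge1$.

For a nonempty monomial $\chi=\xi_k\phi$, equation (16) bounds the ratio by

$$K\Big(\frac14+\frac18+\frac{Cn^4}m\Big)<K.$$

Hence $K=1$. In particular,

$$|\mathbb E\xi_k|\le4k\qquad\text{for }k\le m^{1/5}.\tag{17}$$

For fixed $k$, the trace $\xi_k$ is $O(\sqrt m)$-Lipschitz in $U$. Equations (15) and (17) give the sub-Gaussian bound. For a fixed polynomial $\phi$, the last term of (16) tends to zero. The remaining recursion determines the moments of independent $\mathcal N(\mu_k,2k)$ variables.

**Step 3: part b).** For a unit vector $v$, put $\ell=\langle v,\zeta\rangle$ and $\psi(t)=\mathbb Ee^{t\ell}$, with $t\ge0$. Let $\mathbb E_t$ denote expectation with the weight $e^{t\ell}/\psi(t)$. Put $\Xi^2=\sum_{k\le2k_0}\xi_k^2$. Part a), Jensen's inequality and the Cauchy–Schwarz inequality give

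$$e^{c\,\mathbb E_t\Xi^2}\le\frac{(\mathbb Ee^{2c\Xi^2})^{1/2}\,\psi(2t)^{1/2}}{\psi(t)}\le Ce^{Ct^2+Ct}.$$

Hence $\mathbb E_t\Xi^2\le C(1+t^2)$. Apply (16) with $\phi=e^{t\ell}$, multiply by $v_k/\sqrt{2k}$, and sum over $k$. This yields

$$\frac{\psi'(t)}{\psi(t)}\le t+C+\frac Cm\,\mathbb E_t[1+\Xi^2+t\Xi]\le t+C+\frac{Ct^2}m.$$

Integrate, and apply Markov's inequality with $t=x$. For $0\le x\le\eta m$, we get

$$\Pr(\ell\ge x)\le\exp\big(-(1-C\eta)x^2/2+Cx\big).$$

Fix $\sigma'\in(\sigma,1)$. For small $\eta$, a union bound over a fine finite net of unit vectors gives $\Pr(|\zeta|\ge x)\le Ce^{-\sigma'x^2/2}$ on the same range. Integrating this tail proves b).

**Step 4: part c).** Let $r_0=\min\{r,u\}$. Up to a sign, $F=\rho^{-1/2}((1+\rho)\Pi_0-\rho I)$ for a projector $\Pi_0$ of rank $r_0$. Let $\varphi_i$ be the principal angles between the ranges of $\Pi_0$ and $U\Pi_0U^\top$.

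Almost surely, $\mathbb R^m$ splits into $r_0$ invariant planes and the common kernel of the two projectors. On that kernel, $F\tilde F=\rho I$. On the $i$th plane, $F\tilde F$ has determinant $1$ and trace

$$2x_i=\frac{(1+\rho)^2}{\rho}\cos^2\varphi_i-2\ \in\ [-2,\ \rho+\rho^{-1}].$$

With the Chebyshev polynomials $\mathsf T_k$, it follows that

$$\xi_k=2\sum_{i\le r_0}\mathsf T_k(x_i)+(m-2r_0)\rho^k.\tag{18}$$

Let $J$ count the indices with $x_i>\cosh\varepsilon$. Define $\bar\xi_k$ by replacing $x_i$ with $\min\{x_i,\cosh\varepsilon\}$ in (18). Since $2\mathsf T_k(x_i)\le\rho^k+\rho^{-k}$, we have $|\xi_k-\bar\xi_k|\le2J\rho^{-k}$.

Next we bound $J$. Since $\mathsf T_k\ge-1$ on $[-1,\infty)$, the variable $\xi_k+m$ is nonnegative. It is at least $e^{k\varepsilon/2}$ if some $x_i$ exceeds $\cosh(\varepsilon/2)$. Markov's inequality and (17), with $k=\lfloor m^{1/5}\rfloor$, show that

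$$g=\Big(\sum_i\big(x_i-\cosh(\varepsilon/2)\big)_+^2\Big)^{1/2}$$

vanishes with probability tending to one.

The numbers $\cos^2\varphi_i$ are eigenvalues of $\Pi_0U\Pi_0U^\top\Pi_0$. By the Hoffman–Wielandt inequality, the sorted vector $(x_i)$ is $C$-Lipschitz in $U$, and so is $g$. Thus (15) gives $\mathbb Eg\le C/\sqrt m$. The event $J\ge j$ forces $g\ge c\sqrt j$, so (15) also gives $\Pr(J\ge j)\le2e^{-cjm}$.

Finally, $|\mathsf T_k'|\le k^2e^{k\varepsilon}$ on $[-1,\cosh\varepsilon]$. Hence $\bar\xi_k$ is $Ck^2e^{k\varepsilon}\sqrt m$-Lipschitz, and

$$\|\bar\xi_k-\mathbb E\bar\xi_k\|_{\psi_2}\le Ck^2e^{k\varepsilon}.$$

For $k\le m^{1/5}$, we have $|\mathbb E\bar\xi_k|\le4k+2\rho^{-k}\mathbb EJ\le4k+1$. For larger $k$, we have $|\bar\xi_k|\le me^{k\varepsilon}\le k^5e^{k\varepsilon}$. In both cases $\|\bar\xi_k\|_{\psi_2}\le Ce^{2k\varepsilon}$. ∎
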